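# Dynamic Fair Division from Comparisons with Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online allocation of $T$ indivisible items to $n$ agents with random additive values, when the algorithm never sees a value and can only ask agents to compare the new item with earlier ones. For i.i.d. values from an unknown distribution, Benadè, Halpern, and Psomas (2025) obtain envy-freeness and a $(1-\varepsilon)$ approximation to welfare with probability $1-\exp(-\Omega(T^{1/10}))$, losing $O(T^{15/16})$ welfare. In the same model, we raise the probability to $1-\exp(-\Omega(T))$ and reduce the expected loss to $(\kappa+o(1))\ln T$ for an explicit $\kappa$. Both rates are optimal for every continuous distribution, and so is the constant $\kappa$. A constant expected number of comparisons per agent and item brings the constant arbitrarily close to $\kappa$. For common values with noise, we reduce the loss from $O(T^{47/48})$ to $O(\log^2T)$, and we extend the fairness and approximation guarantees to exchangeable values.

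**Keywords:** online allocation • envy-freeness • ordinal information • regret

## 1. Introduction

A food rescue service must place each donation as it comes in. Over time, it would like no recipient to envy another, and it would like donations to go where they are most useful. Recipients can seldom put a number on a donation, but they can say whether it is better than one they received before.

Benadè et al. (2025) formalize this problem and show that such comparisons suffice in the limit. Their algorithm alternates between sampling phases, which hand out items regardless of preferences, and ranking phases, which use those items as yardsticks. Sampling wastes a polynomial number of items. It also looks hard to avoid: an agent who receives only items she likes ends up with a biased set of yardsticks, and the bias depends on the other agents' answers.

How much welfare must be lost when numbers are replaced by comparisons? For i.i.d. values we determine the answer, including the leading constant, and we attain it without sampling phases.

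### 1.1. Our Contribution

The *regret* of an algorithm is the optimal welfare minus the welfare it obtains. For i.i.d. values with CDF $F$, define
$$\kappa=\binom n2\int_0^1F(x)^{n-1}(1-F(x))\,dx .$$
This constant lies in $(0,n/(2e)]$, and it is below $1/2$ for uniform values.

We first show that every algorithm has expected regret at least $\kappa\ln T-O(1)$, even if it knows $F$ and sees each agent's ranking of all items (Theorem 1). Our main result matches this bound without knowing $F$, using only comparisons with an agent's own items. The same algorithm is envy-free and $(1-\varepsilon)$-optimal with probability $1-\exp(-\Omega(T))$ (Theorem 2). A variant asks each agent a constant expected number of questions per item (Theorem 3).

We then turn to correlated values (Theorems 4–6). Here a third agent helps: with full rankings, exchangeable values can force regret $\Omega(\sqrt T)$ for two agents, but always allow polylogarithmic regret for three or more.

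| Values | Items used for comparison | Benadè et al. (2025) | Expected regret here |
|---|---|---|---|
| i.i.d. | own | $O(T^{15/16})$ | $(\kappa+o(1))\ln T$, optimal |
| common noise | own | $O(T^{47/48})$ | $O(\log^2T)$ |
| exchangeable | own | not covered | $O(\sqrt T)$, optimal for $n=2$ |
| exchangeable, $n\ge3$ | all | not covered | $O(\log^4T)$ |

In every row, envy-freeness and the $(1-\varepsilon)$ approximation fail with probability $\exp(-\Omega(T))$. The earlier exponents were $T^{1/10}$ and $T^{1/14}$ in the first two rows.

### 1.2. Related Work

With numerical reports, welfare maximization is envy-free with high probability for symmetric agents (Dickerson et al. 2014). Zeng and Psomas (2020) and Bai and Gölz (2022) treat more general distributions. From Benadè et al. (2025) we take the ordinal model, the strategy of counting disagreements with welfare maximization, and the use of epochs and empirical quantiles in Section 6. We know of no later improvement to their rates. Recent work considers other settings, including numerical bandit feedback (Schiffer and Zhang 2025), noisy values (Dang et al. 2026), reports of fairness violations (Liu et al. 2026), and offline allocation to strategic agents (Halpern et al. 2026).

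The closest quantitative work is in wireless scheduling. Bonald (2004) serves the user whose current rate ranks highest among her past rates. Patil and de Veciana (2009) show that the penalty for estimating quantiles is small once the sample size is a large multiple of $n$. Logarithmic regret is thus to be expected when independent agents rank *all* past items, and we do not claim that observation as new. Our difficulty is to lose no more when each agent's yardsticks are the items that the algorithm chose to give her.

We also borrow several tools: the uniform-split description of random search trees (Devroye 1986), the conjugacy of Pólya trees (Mauldin et al. 1992), and the nested intervals of arithmetic coding (Witten et al. 1987). Refining intervals until a maximum is identified resembles the splitting algorithms of Qin and Berry (2004). Randomizing among agents who could plausibly be best appears in Joseph et al. (2016).

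## 2. Preliminaries

There are $n\ge2$ agents. Item $t$ arrives in round $t$ and is irrevocably given to an agent $w_t$. Agent $i$ values it at $V_{i,t}\in[0,1]$, and her value for a bundle is additive. The vectors $(V_{1,t},\dots,V_{n,t})$ are i.i.d. across rounds, with an unknown law.

In the **exchangeable model**, this law is invariant under permutations of the agents, has a continuous marginal CDF $F$, and gives ties between agents probability zero. It has two special cases. In the **i.i.d. model**, the coordinates are independent. In the **common-noise model**, each value is a common value plus independent, identically distributed noise. As in Benadè et al. (2025), each of these two distributions is supported on an interval, where its density lies between positive constants.

The *quantile* $Q_{i,t}=F(V_{i,t})$ is uniform on $[0,1]$. The *best* agent for an item is the one who values it most.

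### 2.1. Ordinal Information

An algorithm may ask each agent to rank the new item among a set of earlier items. Our lower bounds allow complete rankings and knowledge of the distribution and of $T$. Our algorithms know neither the distribution nor $T$. Except in Section 6.1, they compare the new item only with items that the agent owns.

### 2.2. Efficiency and Fairness Notions

The welfare is $\sum_{t\le T}V_{w_t,t}$, and the regret is $R_T=\sum_{t\le T}(\max_iV_{i,t}-V_{w_t,t})$. An allocation is *$(1-\varepsilon)$-optimal* if it has at least a $1-\varepsilon$ fraction of the maximum welfare. It is *envy-free* if no agent values another bundle above her own. A *mistake* is a round in which the best agent does not get the item.

Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $n$, the distribution, and fixed accuracy parameters. The symbol $\lesssim$ hides only absolute constants.

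We use two standard facts. The ranking of an i.i.d. continuous sample is uniform and independent of its order statistics. The empirical CDF $\hat F$ of $m$ draws satisfies the DKW inequality $\Pr[\sup|\hat F-F|>x]\le2e^{-2mx^2}$ (Massart 1990).

## 3. Ideal Algorithms

Our first benchmark is welfare maximization. Its guarantees survive a small fraction of mistakes.

**Lemma 1** (essentially Dickerson et al. 2014 and Benadè et al. 2025). *In the exchangeable model, for every $\varepsilon>0$ there is an $\eta>0$ such that any algorithm is envy-free and $(1-\varepsilon)$-optimal at time $T$, except with probability at most $\Pr[\text{more than }\eta T\text{ mistakes}]+\exp(-\Omega(T))$.*

**Proof.** For $i\ne j$, exchangeability gives
$$\mathbb E[V_i\mathbf 1\{i\text{ best}\}]-\mathbb E[V_i\mathbf 1\{j\text{ best}\}]=\mathbb E[(V_j-V_i)\mathbf 1\{j\text{ best}\}]>0.$$
By Hoeffding's inequality, with probability $1-\exp(-\Omega(T))$ the optimal allocation has welfare $\Omega(T)$, and each agent prefers her bundle in it to every other by $\Omega(T)$. A mistake changes each of these quantities by at most two. □

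Our second benchmark, *rank maximization*, gives item $t$ to an agent who ranks it highest among all $t$ items. Let $\mu_j$ be the expected maximum of $j$ draws from $F$. Let $J_t$ be the number of distinct outcomes among $n$ independent uniform draws from $\{1,\dots,t\}$.

**Lemma 2.** *In the i.i.d. model, every algorithm satisfies $\mathbb E[V_{w_t,t}]\le\mathbb E[\mu_{J_t}]$.*

**Proof.** Condition on all rankings of the first $t$ items and on the algorithm's coins. If item $t$ is an agent's $r$th worst, her value for it is distributed as the $r$th smallest of $t$ draws. Rank maximization is therefore optimal. The $n$ ranks are independent and uniform, so in expectation it earns the maximum of $n$ picks, made with replacement, from a sample of size $t$. This is $\mathbb E[\mu_{J_t}]$. □

## 4. Optimal Regret in the i.i.d. Model

We begin with the limits of ordinal information.

**Theorem 1.** *In the i.i.d. model, for every $F$, every algorithm has $\mathbb E[R_T]\ge\kappa\ln(1+T/n^2)$. For $\varepsilon<\frac12(F^{-1}(\frac23)-F^{-1}(\frac13))$, it fails to be $(1-\varepsilon)$-optimal with probability at least $3^{-nT}/2$.*

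**Proof.** Put $N=\binom n2$, so that $\kappa=N(\mu_n-\mu_{n-1})$. The birthday bound gives $\Pr[J_t<n]\ge1-e^{-N/t}\ge N/(t+N)$. By Lemma 2, round $t$ has expected regret at least $\kappa/(t+N)$. Summing proves the first claim.

At most one agent receives more than $T/2$ items, so some agent $i$ receives at most $T/2$ with probability at least $1/2$. With probability $3^{-nT}$, all her quantiles exceed $2/3$ and all other quantiles are below $1/3$. This event depends only on order statistics, so it is independent of the allocation. When both events occur, $R_T>\varepsilon T$. □

Our main result matches both bounds.

**Theorem 2.** *In the i.i.d. model, Algorithm 1 with $k=\infty$ satisfies*
$$\mathbb E[R_T]=(\kappa+o(1))\ln T,$$
*and $\mathbb E[R_T]\lesssim n^2\ln T$ for all $F$ and $T\ge2$. For every $\varepsilon>0$, it is envy-free and $(1-\varepsilon)$-optimal with probability $1-\exp(-\Omega(T))$.*

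Each agent keeps items that she owns in a binary search tree, with worse items to the left. Internal nodes hold items, leaves are empty, and initially the root is a leaf. An internal node $v$ counts the later items that were compared with its item and found worse ($N_v^-$) or better ($N_v^+$). Its *Laplace estimate* is
$$\hat\theta_v=\frac{N_v^-+1}{N_v^-+N_v^++2}.$$
The *estimated cell* of the root is $[0,1]$. The estimated cell $\hat C_v$ of an internal node is cut into those of its children, the left child taking a fraction $\hat\theta_v$.

In each round, every agent starts at her root and holds the closed estimated cell of her current node as her *interval*. A *step* at an internal node compares the new item with the stored one and moves to the appropriate child. A step at a leaf shrinks her interval to a uniformly random point in it, her *score* $Z_{i,t}$. She then takes no more steps.

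**Algorithm 1 (Search-Tree Scores),** with parameter $k\in\{1,2,\dots,\infty\}$. For each item:

1. **Probe.** Each agent $i$ takes $K_i$ steps, or stops earlier upon obtaining her score. The $K_i\ge k$ are independent, with $\Pr[K_i\ge k+j]=(7/8)^j$ if $k$ is finite.
2. **Race.** Call an agent a *contender* if her interval contains the largest left endpoint of all the intervals. While there are two or more contenders, one with the longest interval takes a step.
3. **Allocate.** Give the item to the remaining contender. If she has reached a leaf, store the item there, with zero counters and two new leaves. Add all comparisons made in this round to the counters.

For $k=\infty$, all scores are computed and the highest wins. A single ranking of the item within each agent's bundle supplies all the answers. We analyze all $k$ together, for use in Section 5. For finite $k$, imagine that the unfinished steps are completed without being recorded. Then all scores are defined, they are almost surely distinct, and again the highest wins.

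### 4.1. The Scores Are Uniform

It helps to generate the quantiles as follows. Attach an independent uniform $\theta_v\in[0,1]$ to every node of each agent's infinite binary tree. Define *true cells* $C_v$ from the $\theta_v$, just as estimated cells were defined from the $\hat\theta_v$. In round $t$, draw independent uniforms $U_{i,t}$, and answer a comparison at $v$ by comparing $U_{i,t}$ with the cut point of $C_v$. If the item is then stored at a node of agent $i$, let $Q_{i,t}$ be that node's true cut point. Otherwise let $Q_{i,t}=U_{i,t}$.

This produces the correct law. The scores and actions in a round depend on the $U_{i,t}$ only through the leaf cells containing them. Given these cells, the coins, and all past quantiles, the $U_{i,t}$ are independent and uniform in their cells, and so are the cells' as yet unused cut points. For the same reason, $U_{i,t}$ and $Q_{i,t}$ have the same joint law with the scores of round $t$.

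Let $H_t$ be the transcript of answers and coins through round $t$. The next lemma shows that the bias in the bundles does not reach the scores.

**Lemma 3.** *Given $H_{t-1}$, all the $\theta_v$ are independent, with $\theta_v\sim\mathrm{Beta}(N_v^-+1,N_v^++1)$, where unoccupied nodes have zero counters. The endpoints of each estimated cell are the conditional expectations of those of the true cell. The scores of round $t$ are conditionally independent and uniform on $[0,1]$.*

**Proof.** Whenever a comparison at $v$ is requested, all that has been revealed about $U_{i,t}$ is that it lies in $C_v$. Given the parameters, the answer is thus "worse" with probability $\theta_v$. The likelihood of the transcript is proportional to $\prod_v\theta_v^{N_v^-}(1-\theta_v)^{N_v^+}$, which proves the first claim.

The conditional mean of $\theta_v$ is $\hat\theta_v$, so independence gives $\mathbb E[|C_v|\mid H_{t-1}]=|\hat C_v|$. Endpoints are sums of such lengths. Finally, each agent independently reaches leaf $v$ with conditional probability $|\hat C_v|$, and her score is then uniform on $\hat C_v$. □

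### 4.2. The Regret

Fix an agent $i$ and a level $q\in(0,1)$. Write $U_t=U_{i,t}$ and $Z_t=Z_{i,t}$. Let $W_t$ be the largest score of the other agents, whose CDF is $G(z)=z^{n-1}$. Define
$$\ell_{i,t}(q)=\Pr[w_t=i,\ Q_{i,t}\le q]-q^n/n .$$
Integrating CDFs gives
$$\mathbb E[R_T]=\int_{\{x:\,0<F(x)<1\}}\ \sum_i\sum_{t\le T}\ell_{i,t}(F(x))\,dx.\tag{1}$$

Only one path of the tree will matter. Let $v_0,v_1,\dots$ be the nodes of agent $i$ whose true cells contain $q$. Put $\theta_d=\theta_{v_d}$, $c_d=|C_{v_d}|$, and $\Theta=(\theta_d)_{d\ge0}$. Write $\mathbb E_\Theta$ for expectation given $\Theta$, and let $\mathcal G_t=\sigma(H_t,\Theta)$.

The path can be exposed from the root by looking only at parameters on it. Hence, given $\mathcal G_{t-1}$, all other parameters keep the independent laws of Lemma 3. In particular, $W_t$ still has CDF $G$ and is independent of $(U_t,Z_t,K_i)$.

Define
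$$s_d=\big(c_d(8/7)^d\big)^{1/2},\qquad S_m=\sum_{d\ge m}s_d .$$
We have $c_{d+1}\le c_d\max(\theta_d,1-\theta_d)$, and $\theta_d$ is uniform given its predecessors. Thus $\mathbb E[c_d]\le(3/4)^d$, and Minkowski's inequality yields
$$\mathbb E[S_m^2]\lesssim(6/7)^m.\tag{2}$$

Let $D_t$ be the depth of the leaf on the path at the start of round $t$. Using the estimates at that time, put $\xi_{d,t}=c_d(\theta_d-\hat\theta_{v_d})$ for $d<D_t$, and $\xi_{d,t}=0$ otherwise. Let $\Delta_t=\sum_d|\xi_{d,t}|$. We charge the error at a node to the comparisons made there, so the time at which the node is filled plays no role.

**Lemma 4.** *Almost surely, for all $m\ge0$ and $T\ge2$,*
$$\sum_{t\le T}\mathbb E_\Theta\Big[\Big(\sum_{d\ge m}|\xi_{d,t}|\Big)^2\Big]\lesssim S_m^2\ln T,
\qquad\text{and}\qquad
\sum_{t\ge1}\mathbb E_\Theta\big[\Delta_t^4+c_{D_t}^2\big]<\infty .$$

**Proof.** Given $\Theta$, the successive answers at $v_d$ are i.i.d. Bernoulli$(\theta_d)$. For $p\in\{2,4\}$, the error of the Laplace estimate after $j$ answers has $p$th moment $\lesssim(j+1)^{-p/2}$. If $d<D_t$, round $t$ makes a comparison at $v_d$ with probability at least $c_d(7/8)^d$, given $\mathcal G_{t-1}$. Therefore
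$$\sum_{t\le T}\mathbb E_\Theta|\xi_{d,t}|^p
\le\frac{(8/7)^d}{c_d}\,\mathbb E_\Theta\sum_{t\le T}|\xi_{d,t}|^p\,\mathbf 1\{v_d\text{ is queried in round }t\}
\lesssim c_d^{p-1}(8/7)^d\sum_{j=1}^Tj^{-p/2}.$$
This is $\lesssim s_d^2\ln T$ for $p=2$ and $\lesssim s_d^4$ for $p=4$. Minkowski's inequality gives the first claim, and also $\sum_t\mathbb E_\Theta[\Delta_t^4]\lesssim S_0^4<\infty$.

In particular, the expected number of rounds with $\Delta_t>q/2$ is finite. Now suppose $\Delta_t\le q/2$ and $D_t=d$. Estimated and true cut points on the path differ by at most $\Delta_t$, by identity (3) below. So the right endpoint of $\hat C_{v_d}$ is at least $q/2$. The leaf is filled if $U_t\in C_{v_d}$, $K_i\ge d$, and $W_t<q/4\le Z_t$. This has conditional probability at least $\frac12c_d(7/8)^d(q/4)^{n-1}$, and the expected number of such rounds is at most the reciprocal. Summing over $d$, these rounds contribute at most $2(4/q)^{n-1}\sum_ds_d^2<\infty$ to $\sum_t\mathbb E_\Theta[c_{D_t}^2]$. □

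We next relate estimated and true positions. For $d\le D_t$, let $\varphi_{d,t}$ be the increasing piecewise linear bijection of $[0,1]$ that sends the estimated cut points of $v_0,\dots,v_{d-1}$ to the true ones and has no other breakpoints. Let $\Lambda_d$ be the tent function that vanishes outside $C_{v_d}$, equals one at its cut point, and is linear on both children. For $d<D_t$,
$$\varphi_{d+1,t}(z)-\varphi_{d,t}(z)=\xi_{d,t}\,\Lambda_d(\varphi_{d+1,t}(z)).\tag{3}$$
Indeed, both sides vanish outside $\hat C_{v_d}$, are linear on its children, and equal $\xi_{d,t}$ at its cut point. Since $\varphi_{0,t}$ is the identity, $|\varphi_{d,t}(z)-z|\le\Delta_t$ for all $d$ and $z$. Put $\varphi_t=\varphi_{D_t,t}$ and
$$\Delta_t^*=\sup\{|\varphi_t(z)-z|:\ z\in[0,1],\ |z-q|\le\Delta_t\}\le\Delta_t .$$

Because the scores are exactly uniform, the loss is of second order in these errors. Let $a_t$ be the left endpoint of $\hat C_{v_{D_t}}$.

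**Lemma 5.** *We have $\ell_{i,t}(q)\le\mathbb E[\alpha_t+\beta_t]$, where*
$$\alpha_t=\Pr[U_t\in C_{v_{D_t}},\ a_t<W_t<Z_t\mid\mathcal G_{t-1}],\qquad
\beta_t=\tfrac{n-1}2\min(1,q+\Delta_t)^{n-2}(\Delta_t^*)^2 .$$

**Proof.** Drop the index $t$. The true cut points of the path's internal nodes divide $[0,1]$ into pieces: the leaf cell and the cells hanging off the path. Condition on $\mathcal G_{t-1}$. Then $U$ falls in each piece with probability equal to its length. Given the piece, $Z$ is uniform on the corresponding estimated cell, by the proof of Lemma 3 applied to that subtree. Hence $U'=\varphi(Z)$ is conditionally uniform on $[0,1]$ and lies in the same piece as $U$.

Unconditionally $Z$ is uniform, so $q^n/n=\mathbb E[\mathbf 1\{Z\le q\}G(Z)]$. Therefore
$$\begin{aligned}
\ell_{i,t}(q)&=\mathbb E[(\mathbf 1\{U\le q\}-\mathbf 1\{Z\le q\})G(Z)]\\
&=\mathbb E[(\mathbf 1\{U\le q\}-\mathbf 1\{U'\le q\})(G(Z)-G(a))]
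+\mathbb E[(\mathbf 1\{U'\le q\}-\mathbf 1\{Z\le q\})(G(Z)-G(q))].
\end{aligned}$$
We may subtract $G(a)$ because $U$ and $U'$ are both conditionally uniform, and $G(q)$ because $U'$ and $Z$ are both unconditionally uniform.

The first integrand vanishes unless $U$ is in the leaf cell, and there it is at most $G(Z)-G(a)$. Its conditional expectation is thus at most $\alpha_t$.

The second integrand vanishes unless $q$ lies between $U'$ and $Z$. In that case $|Z-q|\le\Delta$, and so
$$|Z-q|+|U'-q|=|\varphi(Z)-Z|\le\Delta^*.$$
As $\varphi$ is increasing, $U'$ then lies on the same side of $q$ as $\varphi(q)$. Between $q$ and $Z$ we have $G'\le(n-1)\min(1,q+\Delta)^{n-2}$. Integrating over $U'$ on that one side, with $\int_0^{\Delta^*}(\Delta^*-x)\,dx=(\Delta^*)^2/2$, bounds the conditional expectation by $\beta_t$. □

**Lemma 6.** *For every $k$ and $T\ge2$, $\mathbb E[R_T]\lesssim n^2\ln T$. Moreover, for an absolute constant $C$,*
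$$\limsup_{T\to\infty}\frac{\mathbb E[R_T]}{\ln T}\le\kappa+Cn^2(6/7)^{k/2}.$$

**Proof.** *Step 1: a uniform bound.* On the event defining $\alpha_t$, agent $i$ wins, and her final left endpoint exceeds $W_t>a_t$. Every node she visits has left endpoint at most $a_t$, so she must have reached the leaf and drawn her score. The leaf is therefore filled. Each $v_d$ is filled at most once, and only if some $U_t$ falls in its cell. Since $c_d\le S_0^2(7/8)^d$ and $S_0\ge1$,
$$\sum_{t\le T}\mathbb E_\Theta[\alpha_t]\le\sum_d\min(1,Tc_d)\lesssim S_0^2\ln T .$$
Together with $\beta_t\le n\Delta_t^2$ and Lemma 4, this gives
$$\sum_{t\le T}\mathbb E_\Theta[\alpha_t+\beta_t]\lesssim nS_0^2\ln T.\tag{4}$$
The first claim follows from (1), (2), and Lemma 5.

*Step 2: reduction to the top of the tree.* Fix $\Theta$. For a sequence $X=(X_t)$, define
$$\|X\|^2=\limsup_{T\to\infty}\frac1{\ln T}\sum_{t\le T}\mathbb E_\Theta[X_t^2].$$
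Then $\|\cdot\|$ satisfies the triangle inequality. The estimated leaf cell has length at most $c_{D_t}+2\Delta_t$, so
$$\alpha_t\le nc_{D_t}(c_{D_t}+2\Delta_t),\qquad
\beta_t\le\tfrac{n-1}2q^{n-2}(\Delta_t^*)^2+n^2\Delta_t^3 .$$
By Lemma 4 and Cauchy–Schwarz, the sums of $\mathbb E_\Theta[\alpha_t]$ and $\mathbb E_\Theta[\Delta_t^3]$ over $t\le T$ are $o(\ln T)$. It remains to bound $\|\Delta^*\|$.

Fix a finite $m\le k$, and let $\lambda$ be a common Lipschitz constant of $\Lambda_0,\dots,\Lambda_{m-1}$. If $|z-q|\le\Delta_t$, then $|\varphi_{d+1,t}(z)-q|\le2\Delta_t$. Summing (3) gives
$$\Delta_t^*\le|X_t|+2\lambda\Delta_t^2+\sum_{d\ge m}|\xi_{d,t}|,
\qquad\text{where }X_t=\sum_{d<m}\Lambda_d(q)\,\xi_{d,t}.$$
By Lemma 4, $\|\Delta^*\|\le\|X\|+C_0S_m$ for an absolute constant $C_0$.

*Step 3: linearization.* Let $h_d$ equal $1-\theta_d$ on the left child of $C_{v_d}$, $-\theta_d$ on its right child, and zero elsewhere. Put $M_{d,t}=t^{-1}\sum_{s<t}h_d(U_s)$. We claim that $\|\xi_d+M_d\|=0$ for $d<m$.

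Let $\tau$ be the number of rounds with $D_t<m$. Lemma 4 gives $\mathbb E_\Theta[\tau]\le c_m^{-2}\sum_t\mathbb E_\Theta[c_{D_t}^2]<\infty$. Let $N_t$ count the rounds $s<t$ with $U_s\in C_{v_d}$, and let $\theta_t^\circ$ be the Laplace estimate computed from all of them. Because $d<k$, every such round after $\tau$ queries $v_d$. For $t>\tau$, the actual estimate therefore omits at most $\tau$ observations, and it differs from $\theta_t^\circ$ by at most $\tau/(N_t+2)$. Hence
$$\sum_t\big(\xi_{d,t}-c_d(\theta_d-\theta_t^\circ)\big)^2\le\tau+\#\{t:N_t+2<c_dt/2\}+\sum_{t>\tau}(2\tau/t)^2 .$$
The last sum is at most $4\tau$, and the middle term has finite mean by Hoeffding's inequality. So the left side has finite mean. Direct calculation gives
$$c_d(\theta_d-\theta_t^\circ)+M_{d,t}=(\theta_t^\circ-\theta_d)\Big(\frac{N_t+2}t-c_d\Big)+\frac{2\theta_d-1}t .$$
In the product, the first factor is bounded and tends to zero almost surely, and the second has fourth moment $O(t^{-2})$. By Cauchy–Schwarz, the right side has second moment $o(1/t)$. This proves the claim.

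*Step 4: the constant.* In $L^2[0,1]$, the functions $h_d$ have mean zero. They are orthogonal, because each is constant on the supports of the later ones. Also $\int_0^qh_d=\Lambda_d(q)\int_0^1h_d^2$. Bessel's inequality for $\mathbf 1_{[0,q]}-q$ now gives
$$\mathbb E_\Theta\Big[\Big(\sum_{d<m}\Lambda_d(q)M_{d,t}\Big)^2\Big]\le\frac1t\sum_{d<m}\Lambda_d(q)^2\int_0^1h_d^2\le\frac{q(1-q)}t .$$
Thus $\|X\|\le\sqrt{q(1-q)}$, and
$$\limsup_{T\to\infty}\frac1{\ln T}\sum_{t\le T}\mathbb E_\Theta[\alpha_t+\beta_t]\le\tfrac{n-1}2q^{n-2}\big(\sqrt{q(1-q)}+C_0S_m\big)^2 .$$
By (4), the reverse Fatou lemma applies, first over $\Theta$ and then over $x$ in (1). Using (2), we obtain the bound $\kappa+Cn^2(6/7)^{m/2}$. Take $m=k$, or let $m\to\infty$ if $k=\infty$. □

### 4.3. The Failure Probability

**Lemma 7.** *For $k=\infty$ and every $\eta>0$, Algorithm 1 makes at most $\eta T$ mistakes with probability $1-\exp(-\Omega(T))$.*

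**Proof.** Fix $\delta\le1/2$ with $1/\delta$ an integer, and put $s=\lceil\delta^2T\rceil$. All assertions below hold with probability $1-\exp(-\Omega(T))$.

Divide $[0,1]$ into intervals of length $\delta$. We first show that by round $s$, each agent $i$ owns an item with quantile in each such interval $J$. Call round $t$ *promising* if $Q_{i,t}\in J$ and $Z_{i,t}\ge\delta/4$. Her quantiles are i.i.d. uniform, and by Lemma 3 so are her scores. By Hoeffding's inequality for each sequence, at least $\delta s/2$ of the first $s$ rounds are promising.

For fixed coins, a transcript imposes a separate condition on each agent's quantiles. The agents are therefore independent given $H_{t-1}$. So $W_t$ has CDF $G$ even given $H_{t-1}$, agent $i$'s quantiles so far, and her score. She wins each promising round with conditional probability at least $(\delta/4)^{n-1}$, and hence she wins at least one.

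Now let $\delta T<t\le T$, and consider an item $g$ that she stored by round $s$. By Lemma 3 and the independence of rankings from order statistics, its estimated cut point is
$$\mathbb E[Q_{i,g}\mid H_{t-1}]=\mathbb E[r\mid H_{t-1}]/t,$$
where $r$ is its rank from the bottom among the first $t-1$ items. The transcript determines the number $b$ of items in rounds $s+1,\dots,t-1$ that she finds worse than $g$, and $b<r\le b+s$. By DKW and a union bound over $i$ and $t$, we have $|b-(t-1-s)Q_{i,g}|\le\delta t$ for all such $g$. For large $T$, the estimated cut point is therefore within $4\delta$ of $Q_{i,g}$.

The new quantile lies between two consecutive items of this kind, counting $0$ and $1$ as endpoints. These are at most $2\delta$ apart, and the score lies between their estimated cut points. Hence $|Z_{i,t}-Q_{i,t}|\le6\delta$. A mistake in round $t$ thus requires two agents whose quantiles are within $12\delta$. This happens independently across rounds, with probability at most $12n^2\delta$. There are therefore at most $(1+13n^2)\delta T$ mistakes in all. Choose $\delta$ small. □

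**Proof of Theorem 2.** Lemma 6 and Theorem 1 give the regret bounds. Lemmas 7 and 1 give the rest. □

## 5. Few Comparisons in the i.i.d. Model

Benadè et al. (2025) show that a single comparison per agent, with one remembered item, can force the loss of a constant fraction of the welfare. If agents remember more items and the questions are adaptive, a constant expected number of comparisons is enough for logarithmic regret.

**Theorem 3.** *In the i.i.d. model, Algorithm 1 with finite $k$ asks each agent at most $k+29$ comparisons per round in expectation. It satisfies the regret bounds of Lemma 6. For every $\varepsilon>0$, it is envy-free and $(1-\varepsilon)$-optimal with probability $1-O((\log T)/T)$.*

**Proof.** The probe uses at most $\mathbb E[K_i]=k+7$ comparisons. Let $\omega_d$ be the length of the estimated cell at depth $d$ on agent $i$'s completed search path, or zero if the path is shorter. By Lemma 3 and Jensen's inequality,
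$$\mathbb E[\omega_d]=\mathbb E\sum_v|\hat C_v|^2\le\mathbb E\sum_v|C_v|^2=(2/3)^d,$$
where the first sum is over depth $d$ of the current tree and the second is over depth $d$ of the infinite tree.

Suppose the race queries her at depth $d$. All contenders' intervals contain the largest left endpoint $z$ and have length at most $\omega_d$, and all other intervals lie below $z$. There is a contender besides $i$, so both $Z_t$ and $W_t$ are within $\omega_d$ of $z$. For any $x>0$, the probability of this query is thus at most
$$\Pr[|Z_t-W_t|\le2x]+\Pr[\omega_d>x]\le4x+(2/3)^d/x .$$
Taking $x=\frac12(2/3)^{d/2}$ and summing over $d$ gives $4/(1-\sqrt{2/3})<22$.

Finally, fix $\eta>0$. Choose $\delta>0$ so that an item's two highest values are within $\delta$ with probability at most $\eta/3$. With probability $1-\exp(-\Omega(T))$, at most $\eta T/2$ items are of this kind. The other mistakes number at most $R_T/\delta$. Markov's inequality and Lemma 1 finish the proof. □

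## 6. Correlated Agents

We now allow any exchangeable law. Logarithmic regret is no longer always possible.

**Theorem 4.** *For $n=2$, there is an exchangeable law under which every algorithm has $\mathbb E[R_T]=\Omega(\sqrt T)$.*

**Proof.** Let $F$ be uniform on $[0,\frac13]\cup[\frac23,1]$, and let $Q_{2,t}=1-Q_{1,t}$. Agent 2's ranking is the reverse of agent 1's, and every mistake costs at least $1/3$. Given the rankings, if item $t$ is agent 1's $r$th worst, then agent 2 is best with probability $\Pr[\mathrm{Bin}(t,\frac12)\ge r]$. For large $t$ and $|r-t/2|\le\sqrt t$, this is bounded away from zero and one. As $r$ is uniform, round $t$ is a mistake with probability $\Omega(t^{-1/2})$. □

One algorithm matches this bound and does far better under common noise.

**Theorem 5.** *In the exchangeable model, Algorithm 2 has $\mathbb E[R_T]=O(\sqrt T)$. For every $\varepsilon>0$, it is envy-free and $(1-\varepsilon)$-optimal with probability $1-\exp(-\Omega(T))$. In the common-noise model, $\mathbb E[R_T]=O(\log^2T)$.*

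Epoch $r=1,2,\dots$ consists of $2^r$ items. Every agent ranks every arriving item within her bundle. Her *references* in epoch $r$ are the items she owned at the end of epoch $r-2$. Let $\hat F_{i,r}$ be the empirical CDF of her values in epoch $r$. The rankings reveal $\hat F_{i,r-1}$ at each of these references.

**Algorithm 2 (Plausible Winners).** Allocate the first two epochs arbitrarily. For each item of epoch $r\ge3$:

1. Let $\lambda_i$ and $\rho_i$ be the hidden values of agent $i$'s references just below and just above the item, with defaults $0$ and $1$.
2. Draw an exponential random variable $\sigma$ with mean $2^{-r/2}$.
3. Give the item to a uniformly random *candidate*, meaning an agent $i$ with $\hat F_{i,r-1}(\rho_i)+\sigma\ge\max_j\hat F_{j,r-1}(\lambda_j)$.

Put $\gamma_r=\max_i\sup|\hat F_{i,r}-F|$. In epoch $r$, the best agent is a candidate whenever either $\sigma$ or her lead in quantile is at least $2\gamma_{r-1}$. Agents therefore collect references in the ranges where they tend to be best.

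To make this precise, let $\nu$ be the law of $\max_iV_{i,t}$, and write $F(I)$ for the marginal probability of an interval $I$. Then $\nu$ is atomless, $\nu(I)\le nF(I)$, and $\Pr[i\text{ is best},\,V_{i,t}\in I]=\nu(I)/n$. Let $g_r$ be the largest $\nu$-mass of an interval in which some agent has no reference during epoch $r$.

**Lemma 8.** *We have $\mathbb E[g_r]=O(r2^{-r})$. For fixed $\beta>0$, $\Pr[g_r>\beta]\le\exp(-\Omega(2^r))$.*

**Proof.** Let $r\ge5$, and condition on everything before epoch $r-2$. Each item of that epoch independently gives agent $i$ a reference in $I$ with probability at least $p\,\nu(I)$, where $p=n^{-2}\exp(-2^{r/2}\gamma_{r-3})$.

Divide $[0,1]$ into $2^r$ intervals of equal $\nu$-mass. She misses a given run of $\lceil8r/p\rceil$ consecutive intervals with probability at most $e^{-2r}$. By a union bound, the conditional mean of $g_r$ is at most $(\lceil8r/p\rceil+2)2^{-r}+n2^re^{-2r}$. DKW gives $\mathbb E[1/p]=O(1)$, which proves the first claim.

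For the second, use $N\ge2/\beta$ intervals of equal $\nu$-mass. Ties have probability zero, so we can fix $\gamma>0$ such that the two highest quantiles are within $2\gamma$ with probability at most $1/(2N)$. By DKW, $\gamma_{r-3}\le\gamma$ except with probability $\exp(-\Omega(2^r))$. In that case, each item of epoch $r-2$ gives a given agent a reference in a given interval with probability at least $1/(2Nn^2)$. A union bound finishes the proof. □

**Proof of Theorem 5.** Consider a round of epoch $r\ge3$. Condition on the past and on $\sigma$, and put $\delta=2\gamma_{r-1}+\sigma$. Let $j$ be the best agent and $w$ the recipient. Let $I=(V_w,V_j)$, and let $I'=(\rho_w,\lambda_j)$, a possibly empty subinterval of $I$. Since $w$ is a candidate,
$$F(I')\le\delta,\qquad\nu(I)\le2g_r+\nu(I')\le2g_r+n\delta.\tag{5}$$
Because $V_j$ has the atomless law $\nu$, for all $x$ and all $u\ge0$,
$$\Pr[V_j>x,\ \nu((x,V_j))\le u]\le u.\tag{6}$$
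Integrating over $x$ shows that outcomes with $\nu(I)\le u$ contribute at most $u$ to the round's expected regret.

*General regret.* By (5), Lemma 8, and DKW, the expected regret of the round is at most $\mathbb E[2g_r+n\delta]=O(2^{-r/2})$. The sum over all rounds is $O(\sqrt T)$.

*Failure probability.* Let $Y_t$ be the $\nu$-mass between the two highest values of item $t$. Applying (6) with $u=0$ and rational $x$ shows that $Y_t>0$ almost surely. Given $\eta>0$, choose $\beta>0$ with $\Pr[Y_t\le(2+3n)\beta]\le\eta/4$.

With probability $1-\exp(-\Omega(T))$, every epoch $r$ that meets the rounds in $(\eta T/4,T]$ has $g_r\le\beta$ and $\gamma_{r-1}\le\beta$. By (5), a mistake in these rounds then requires $Y_t\le(2+3n)\beta$ or $\sigma>\beta$. These events are independent across rounds, and the second has probability $o(1)$. By Hoeffding's inequality there are at most $\eta T$ mistakes with probability $1-\exp(-\Omega(T))$, and Lemma 1 applies.

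*Common noise.* Translate both supports to start at zero, so that values range over $[0,B]$. Put $\omega(x)=x(B-x)$. On its support, the largest of the $n$ noise terms has density within constant factors of $y^{n-1}$. By convolution, the densities of $F$ and $\nu$ are within constant factors of the polynomials $\omega(x)$ and $x^{n-1}\omega(x)$.

The polynomials of degree at most $n+1$ that are nonnegative on $[0,1]$ and integrate to one form a compact set. Rescaling $I$ to $[0,1]$ gives two consequences. First, each of $F(I')/F(I)$ and $\nu(I')/\nu(I)$ is bounded away from zero if and only if $|I'|/|I|$ is. Second, $F(I)=\Omega(|I|\sup_I\omega)$.

Outcomes with $\nu(I)\le4g_r$ contribute at most $4g_r$ to the expected regret. Otherwise (5) gives $\nu(I')\ge\nu(I)/2$. Then $F(I)=O(\delta)$, and so $V_j-V_w=O(\min(1,\delta/\omega(V_j)))$. Given one agent's value, any other agent's value has bounded density. Summing over ordered pairs of agents, these outcomes contribute
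$$O\Big(\int_0^B\omega(x)\min\big(1,\delta/\omega(x)\big)^2dx\Big)=O\big(\delta^2\ln(2+1/\delta)\big)=O\big(r(\delta^2+2^{-r})\big).$$
Since $\mathbb E[\delta^2]=O(2^{-r})$, epoch $r$ has expected regret $O(r)$. There are $O(\log T)$ epochs. □

### 6.1. Three or More Agents with Full Rankings

Theorem 4 relies on there being only two agents. With a third agent $l$, the pairs $(V_i,V_l)$ and $(V_j,V_l)$ have the same law, and this can be used to align the scales of $i$ and $j$. Here we let agents rank all past items, which the model of Benadè et al. (2025) permits.

**Theorem 6.** *In the exchangeable model with $n\ge3$ and full rankings, Algorithm 3 has $\mathbb E[R_T]=O(\log^4T)$. For every $\varepsilon>0$, it is envy-free and $(1-\varepsilon)$-optimal with probability $1-\exp(-\Omega(T))$.*

After $m\ge1$ items, put $\zeta=5\sqrt{\ln(2m+1)/m}$. A *calibration* is a choice of numbers $y_{i,s}\in(0,1)$, for $s\le m$, ordered for each agent $i$ as she ranks the items. Let $p_{il}$ be the empirical law of the pairs $(y_{i,s},y_{l,s})$. The calibration is *valid* if
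$$\big|\sqrt{p_{il}(I\times J)}-\sqrt{p_{jl}(I\times J)}\big|\le2\zeta$$
for all distinct $i,j,l$ and all intervals $I,J$. Only the relative order of the numbers matters, so finding a valid calibration is a finite search. We do not claim that it takes polynomial time.

**Algorithm 3 (Calibration).** Allocate the first item arbitrarily. In round $m+1$, choose a valid calibration, or use ranks from the bottom divided by $m+1$ if none exists. Agent $i$'s score is $y_{i,s}$ for her best earlier item $s$ below the new one, or zero if there is none. The highest score wins.

The key fact is that an undetectable misalignment affects little probability mass.

**Lemma 9.** *Let $P$ be a symmetric probability measure on $[0,1]^2$, and let $h$ be an increasing bijection of $[0,1]$ with $h(q)>q$. Suppose that $|\sqrt{P(h(I)\times J)}-\sqrt{P(I\times J)}|\le\zeta'$ for all intervals $I,J$. Then for every integer $r\ge0$,*
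$$\sqrt{P\big((h^{-1}(q),q]\times(q,h(q)]\big)}\le2^{-r}+2r\zeta'.$$

**Proof.** Write $h^L$ for the $L$th iterate of $h$. Let $B_L=(h^{-1}(q),h^{L-1}(q)]\times(q,h^L(q)]$ and $b_L=\sqrt{P(B_L)}$. The rectangle $B_{2L}$ is the disjoint union of four images of $B_L$, obtained by applying $h^L$ to neither, one, or both coordinates. By symmetry the hypothesis holds in both coordinates, so the square root of each image's mass is at least $b_L-2L\zeta'$. Hence $b_{2L}/(2L)\ge b_L/L-2\zeta'$. Iterate $r$ times, starting from $L=1$, and use $b_{2^r}\le1$. □

**Proof of Theorem 6.** We use the relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron et al. 2005, Theorem 5.1). They imply that, for a class of sets with shatter coefficient $\mathcal S$, the empirical law $\hat P$ of $m$ draws from $P$ satisfies
$$\Pr\Big[\sup_A\big|\sqrt{\hat P(A)}-\sqrt{P(A)}\big|>\zeta\Big]\le8\,\mathcal S(2m)\,e^{-m\zeta^2/4}.$$
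Let $P$ be the common law of two agents' quantiles. Rectangles have $\mathcal S(2m)\le(2m+1)^4$. Except with probability $O(m^{-2})$, this supremum is therefore at most $\zeta$ for every pair of agents. Condition on such a past. The true quantiles form a valid calibration, so the algorithm uses a valid one.

Let $f_i$ be the increasing piecewise linear bijection of $[0,1]$ interpolating $f_i(Q_{i,s})=y_{i,s}$. Fix distinct agents $w,j$, and put $h=f_j^{-1}\circ f_w$. For a third agent $l$, apply validity to $p_{wl}$ and $p_{jl}$ on the rectangle $f_w(I)\times f_l(J)$. This gives the inequality assumed in Lemma 9, with $\zeta'=4\zeta$.

Fix $q\in(0,1)$, and suppose that $w$ wins although the new quantiles satisfy $Q_w\le q<Q_j$. Agent $j$'s earlier quantiles divide $[0,1]$ into closed gaps. Let $[\lambda,\rho]$ be the gap containing $Q_j$. Comparing scores gives $\lambda\le h(Q_w)\le h(q)$. Unless this gap contains $q$ or $h(q)$, we have $q<\lambda\le\rho<h(q)$, and so
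$$(Q_w,Q_j)\in(h^{-1}(q),q]\times(q,h(q)].$$
By Lemma 9 with $r=\lceil\log_2m\rceil$, this has probability $O((\log^3m)/m)$. There are at most four exceptional gaps, and the longest gap has expected length $O((\log m)/m)$. Summing over $w,j$ and integrating over $x$ with $q=F(x)$, round $m+1$ has expected regret $O((\log^3m)/m)$. The total is $O(\log^4T)$.

For the failure probability, take $J=(0,1)$ in the definition of validity. The empirical CDFs of different agents' numbers $y_{i,s}$ then differ by at most $4\zeta$, and the same holds for the default calibration. So the winner's empirical quantile is always at least the best agent's minus $4\zeta$.

Fix $\delta>0$. By DKW, with probability $1-\exp(-\Omega(T))$, every mistake in the rounds in $(\delta T,T]$ involves two quantiles within $\delta$ of each other. Such near-ties are independent across rounds, and their probability tends to zero with $\delta$. Hoeffding's inequality and Lemma 1 finish the proof. □

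## 7. Conclusion

For i.i.d. values, replacing numerical reports by comparisons costs $(\kappa+o(1))\ln T$ in expected welfare. To leading order, nothing more is lost by not knowing the distribution, by comparing only with owned items, or by requiring envy-freeness with high probability.

Several questions remain for correlated agents. We have not shown that the powers of $\log T$ in Theorems 5 and 6 are optimal. We also do not know whether Theorem 6 can be achieved in polynomial time or with owned items alone. Finally, all our results assume truthful agents with symmetric value distributions.
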